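# On the limits of maintaining joins and transitive closure in scripts with embedded SQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Itzhaky et al. verify web applications written in SmpSL, a language whose tables have at most two unbounded attributes and whose SQL commands are definable in two-variable logic with bounded domains. They leave joins and transitive closure to future work. A standard way to add such a query without changing the logic is to store its result in a table and update that table after every change. We show how far this can go for single-row changes to a database with $n$ elements.

Conjunctive queries with two output columns, over tables with one or two columns, fall into three syntactic types. Type I needs constantly many commands per change and a bounded domain of constant size. Type II needs $n^{\Omega(1)}$ commands if the bounded domain is fixed, but constantly many with a domain of size $O(\log n)$. Type III needs at least $n^{1/2-o(1)}$ commands with any domain of size $n^{o(1)}$. The lower bounds are unconditional and hold even if unary queries are evaluated for free. The upper bounds use this help only for cyclic queries.

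Transitive closure also needs $n^{\Omega(1)}$ commands over a fixed bounded domain. In particular, two-variable update formulas with binary auxiliary relations cannot maintain it as a table.

## 1 Introduction

A script that accesses a database can be verified automatically if its effect on the tables can be described in a decidable logic. Itzhaky, Kotek, Rinetzky, Sagiv, Tamir, Veith and Zuleger [12] carry this out for the script language SmpSL. Their logic $\mathrm{FO}^2_{\mathrm{BD}}$ has two variables over an unbounded domain and any number of variables over fixed finite domains. The weakest precondition of an SQL command is obtained by substituting a formula of this logic for a table.

The price is that SmpSL has no joins with three variables and no recursion. Inner joins, transitive closure and fragments of Datalog are among the extensions proposed in [12].

There is a well-tried way to obtain such features while keeping a logic unchanged [11, 14]. One *instruments* the program with an auxiliary table that holds the result of the query, and with code that keeps this table up to date. The update can be much simpler than the query, and only the update has to fit the logic. We ask which joins and recursive queries can be added to SmpSL in this way, and whether larger bounded domains or longer scripts help.

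A negative answer must exclude every choice of auxiliary tables. It is therefore a lower bound in dynamic complexity [15], where few such bounds are known. For transitive closure, the known bounds restrict the auxiliary relations to be unary [5] or otherwise special [4], or forbid quantifiers in updates [16]. SmpSL has both arbitrary binary tables and nested quantification.

**Main contributions**

1. We classify all conjunctive queries with two output columns, over tables with one or two columns, by the cost of maintaining their result under single-row changes (Theorem 1). Self-joins are allowed. For cyclic queries, the upper bounds assume that unary queries are free.
2. For a fixed bounded domain, which is the setting of [12], the classification gives a gap: the number of commands per change is constant or $n^{\Theta(1)}$. A join of three tables can already be on the hard side.
3. Over a fixed bounded domain, a path query can be maintained with constantly many commands exactly when its paths have length at most two (Corollary 5). This covers all chain Datalog programs.
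4. For all-pairs transitive closure, the polynomial lower bound survives even if commands have full first-order access to the graph, its previous closure and the unary tables (Theorem 6). For this query it generalizes the bounds of both [5] and [16].

## 2 Running Example

We extend the newsletter service of [12]. The table $\mathit{Admin}(x,z)$ records that $x$ administers newsletter $z$, and $\mathit{Sub}(z,y)$ that $y$ subscribes to it. A newsletter may be $\mathit{Active}$. It is assigned to servers by $\mathit{Host}$, and a server may be $\mathit{Up}$. Here are three versions of the query "administrator $x$ can mail user $y$":

$$
\begin{aligned}
Q_1(x,y)&=\exists z\;\mathit{Admin}(x,z)\wedge \mathit{Sub}(z,y),\\
Q_2(x,y)&=\exists z\;\mathit{Admin}(x,z)\wedge \mathit{Active}(z)\wedge \mathit{Sub}(z,y),\\
Q_3(x,y)&=\exists z,w\;\mathit{Admin}(x,z)\wedge \mathit{Host}(z,w)\wedge \mathit{Up}(w)\wedge \mathit{Sub}(z,y).
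\end{aligned}
$$

Although $Q_1$ uses three variables, two suffice to keep its result in a table $V$. After a row $(a,b)$ of $\mathit{Admin}$ is inserted or deleted, we replace $V(x,y)$ by

$$
\bigl(x\ne a\wedge V(x,y)\bigr)\ \vee\ \bigl(x=a\wedge\exists x\,(\mathit{Admin}(a,x)\wedge \mathit{Sub}(x,y))\bigr).
$$

Changes to $\mathit{Sub}$ are symmetric.

For $Q_2$, deactivating a newsletter affects every pair of one of its administrators and one of its subscribers. Such a pair stays in $V$ if it shares another active newsletter. A counter for each pair would settle this, but counters do not fit into a fixed bounded domain. We will show that nothing that does fit can replace them.

For $Q_3$, starting one server can add an arbitrary set of pairs to $V$, and counters no longer help. The three queries have types I, II and III, respectively.

## 3 Instrumentation of SmpSL Programs

### 3.1 Data model

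A state has a finite *universe* $D$ of $n$ elements, taken from the unbounded domain, and a *bounded domain* $B=\{0,\dots,d-1\}$ with $d\ge2$. Several bounded domains can be embedded in one. Each table has at most two attributes over $D$ and any number over $B$. We call a table *binary* if it has two attributes over $D$, and *unary* otherwise.

In $\mathrm{FO}^2_{\mathrm{BD}}$, the variables $x,y$ range over $D$ and all other variables range over $B$. Equality and constants are allowed.

The *input tables* have one or two attributes, all over $D$. A *change* inserts or deletes one row of an input table, and leaves the universe fixed. We write $[m]=\{1,\dots,m\}$, and logarithms have base 2.

### 3.2 Instrumentations

An *instrumentation* consists of finitely many *auxiliary tables* and finitely many *commands*. One auxiliary table is $V$, which has exactly two attributes, both over $D$. A command has the form

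$$G:=\{\bar t\mid\varphi(\bar t)\},$$

where $G$ is auxiliary and $\varphi$ is an $\mathrm{FO}^2_{\mathrm{BD}}$ formula over all tables. Its constants are the entries of the changed row.

The schema and the commands do not depend on $n$ or $d$. The input tables start empty. The initial contents of the auxiliary tables may depend arbitrarily on $n$ and $d$. We consider two ways to run the commands.

- A *plain* instrumentation answers a change with a fixed list of commands, determined by the table and the kind of change.
- An *assisted* instrumentation is run by a *helper* of unlimited computing power, who knows the whole history but not the future changes. After a change, the helper chooses which commands to run. At any time it may also overwrite unary auxiliary tables, at no cost.

An instrumentation *maintains* a query $Q$ *with parameters* $d=d(n)$ and $T=T(n)\ge1$ if, for every $n$ and every sequence of changes, it runs at most $T$ commands after each change, and $V$ then equals the result of $Q$.

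The weakest precondition of a command is again a substitution in $\mathrm{FO}^2_{\mathrm{BD}}$. So the method of [12] applies to plain instrumentations with fixed $d$.

Assisted instrumentations include everything that can be written in SmpSL. Its SELECT, INSERT, UPDATE and DELETE statements are commands in our sense, once program variables are stored as singleton tables. The helper can resolve CHOOSE and branching. It can also run loops and evaluate arbitrary unary queries, including aggregates and recursion.

### 3.3 The classification

Let $Q(x,y)$ be an existentially quantified conjunction of atoms over the input tables, without constants or equalities, in which the two distinct free variables $x,y$ both occur. We assume that $Q$ is *minimal*: every homomorphism from $Q$ to itself that fixes $x$ and $y$ is an automorphism. Every conjunctive query is equivalent to a minimal one [2].

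The *graph* of $Q$ joins two distinct variables if they occur in a common atom.

- A *bridge* is a connected component $K$ of the graph without $x,y$ that is adjacent to both $x$ and $y$.
- An *inner atom* of a bridge $K$ is an atom all of whose variables lie in $K$.
- An inner atom is *bypassed* if, after its variables are removed from $K$, some remaining component is still adjacent to both $x$ and $y$.

The query has *type I* if no bridge has an inner atom, *type III* if some inner atom is bypassed, and *type II* otherwise. In the running example, $\mathit{Active}(z)$ is an inner atom that is not bypassed, while $\mathit{Up}(w)$ is bypassed.

**Theorem 1.** *Let $Q(x,y)$ be a minimal conjunctive query.*

1. *If $Q$ has type I, it can be maintained with $d=2$ and $T=O(1)$.*
2. *If $Q$ has type II, it can be maintained with $d=O(\log n)$ and $T=O(1)$. Every assisted instrumentation that maintains it satisfies*
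$$n^{1/q}=O(q\,d^c\,T+\log n),\qquad\text{where } q=2^{d^c}.\tag{1}$$
3. *If $Q$ has type III, every assisted instrumentation that maintains it satisfies $d^c\,T=\Omega(\sqrt n)$.*

*The constant $c$ and the implied constants depend only on $Q$ and the instrumentation. The upper bounds are attained by assisted instrumentations, and by plain ones if the graph of $Q$ is a forest.*

For constant $d$, inequality (1) gives $T=n^{\Omega(1)}$. For polylogarithmic $T$, it gives $q=\Omega(\log n/\log\log n)$, and hence $d\ge(\log\log n)^{\Omega(1)}$.

The polynomial lower bounds are optimal up to the exponent. With $d=2$ and $T=n$, the helper can write the slices $V(a,\cdot)$ one at a time. With $d\ge n$, an initial injection of $D$ into $B$ lets a plain instrumentation evaluate $Q$ using bounded variables.

### 3.4 Proof of the upper bounds

Split $Q$ into its atoms over $\{x,y\}$ and one conjunct $Q_K$ for each component $K$ of the graph without $x,y$. The conjunct $Q_K$ consists of the atoms that meet $K$, with the variables of $K$ quantified.

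If $K$ is not a bridge, then $Q_K$ has at most one free variable, so the helper can supply its result. If the graph is a forest, this $Q_K$ is also definable with two variables, by reusing them along the tree. It remains to maintain $Q_K$ for each bridge $K$.

**Type I.** A bridge without inner atoms is a single variable $z$. So $Q_K=\exists z\,(e(x,z)\wedge e'(z,y))$, where every atom of $e$ contains $x$ and every atom of $e'$ contains $y$. A change can alter $Q_K(a,b)$ only if $a$ or $b$ occurs in the changed row. These at most four slices are recomputed as in Section 2.

**Type II, assisted.** Give each atom its own auxiliary copy of its table, and apply a change to these copies one at a time. Let $N(a,b)\le n^{|K|}$ be the number of assignments to $K$ that witness $Q_K(a,b)$.

The product of the primes below $d$ is $2^{\Omega(d)}$, so it exceeds $n^{|K|}$ for some $d=O(\log n)$. We store $N(a,b)\bmod p$ for all these primes $p$ in a binary table with two bounded attributes. Then $Q_K(a,b)$ holds iff some residue is nonzero. Modular arithmetic is provided by initial tables over $B$.

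When a row is added to or removed from the copy for an atom $\alpha$, the count $N(a,b)$ changes by the number of witnesses that map $\alpha$ to this row. This number has the form $g(a)\,h(b)$:

- If $\alpha$ contains $x$, the row determines $a$. The case of $y$ is symmetric.
- Otherwise $\alpha$ is inner and not bypassed. Once its variables are fixed, no remaining component of $K$ is adjacent to both $x$ and $y$, so the count factors.

The helper supplies the residues of $g$ and $h$ in unary tables, and one command updates $N$.

**Type II, plain.** Suppose the graph is a forest. Its only bridge contains the interior $z_1,\dots,z_k$ of the path from $x$ to $y$. Since no inner atom is bypassed, every atom of $Q_K$ contains some $z_i$.

Hence $Q_K$ is the support of a product $F_1\cdots F_{2k+1}$ of 0/1 matrices indexed by $D$. The odd factors express the atoms joining consecutive path variables. The even factor $F_{2i}$ is diagonal and expresses the remaining atoms at $z_i$, with their other variables quantified. Each factor is definable with two variables. A change can alter only the at most four entries of a factor whose coordinates both occur in the changed row.

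We store all partial products $N_{i,j}=F_i\cdots F_j$ modulo the primes above, and process these entries one at a time. If entry $(a,b)$ of $F_l$ increases by $\delta\in\{-1,0,1\}$, then for $i\le l\le j$ we set

$$N_{i,j}(x,y):=N_{i,j}(x,y)+\delta\,N_{i,l-1}(x,a)\,N_{l+1,j}(b,y),$$

where an empty product is the identity matrix. This is a fixed list of commands. ∎

## 4 Lower Bounds

### 4.1 Pair types and labels

The *pair type* $\mathrm{tp}_S(a,b)$ in a state $S$ records which of the atoms $x=y$, $G(x,y,\bar e)$ and $G(y,x,\bar e)$ hold for $x=a$ and $y=b$. Here $G$ ranges over the binary tables and $\bar e$ over tuples from $B$. In particular, the pair type says whether $(a,b)\in V$.

Each pair behaves like a finite automaton that hears only from its two elements.

**Lemma 2.** *For every assisted instrumentation there is a constant $c$ with the following property. Put $q=2^{d^c}$ and $\ell=d^c\,T$. There are at most $q$ pair types. Moreover, there is a function $f$, depending only on the instrumentation, $d$ and $T$, such that whenever a change and at most $T$ commands lead from $S$ to $S'$, some labelling $\lambda\colon D\to\{0,1\}^\ell$ satisfies*

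$$\mathrm{tp}_{S'}(a,b)=f\bigl(\mathrm{tp}_S(a,b),\lambda(a),\lambda(b)\bigr)\quad\text{for all }a,b\in D.$$

*Proof.* A pair type records a number of atoms polynomial in $d$.

Consider one command that assigns a binary table. Fix values for its free bounded variables, and expand its bounded quantifiers. A subformula that starts with a quantifier over $D$ now has at most one free variable. So the formula is a fixed Boolean combination of atoms containing both $x$ and $y$, and of formulas with at most one free variable. Over all choices of values, the number of formulas of the second kind is polynomial in $d$.

Label each element with the name of the command and the truth values of these formulas at that element, just before the command runs. The new type of a pair is then a fixed function of its old type and its two labels.

The change itself can be treated in the same way. For instance, inserting $(a,b)$ replaces $R(x,y)$ by $R(x,y)\vee(x=a\wedge y=b)$. Writing to a unary table alters no pair type. Concatenating the labels of the at most $T+1$ steps gives $\lambda$. ∎

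For the rest of this section, $c$, $q$, $\ell$ and $f$ are as in Lemma 2.

### 4.2 Tagged databases

A *tagged database* for $Q$ is built as follows. Each variable $v$ receives a set of *tags*, and the elements are the pairs $(v,t)$ with $t$ a tag of $v$. For each atom, some assignments of tags to its variables are declared *allowed*. An allowed assignment $\tau$ for $R(v,v')$ contributes the row $((v,\tau(v)),(v',\tau(v')))$ to $R$, and likewise for one-column atoms. Different atoms over the same table contribute different rows.

**Lemma 3.** *If $Q$ is minimal, then $((x,r),(y,s))$ is in its result iff some assignment of tags to all variables, with $x\mapsto r$ and $y\mapsto s$, is allowed on every atom.*

*Proof.* Such an assignment is clearly a witness. Conversely, let $h$ be a homomorphism from $Q$ to the database with $h(x)=(x,r)$ and $h(y)=(y,s)$. Composing $h$ with the projection $(v,t)\mapsto v$ gives a homomorphism $g$ from $Q$ to itself that fixes $x$ and $y$. So $g$ is an automorphism. The homomorphism $h\circ g^{-1}$ sends every $v$ to an element $(v,t)$, which gives the assignment. ∎

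In both constructions below we fix a bridge $K$. Variables outside $K\cup\{x,y\}$ get a single tag, and atoms that do not meet $K$ allow every assignment. We pad the universe to size $n$ with isolated elements. Let $\nu$ be the number of variables of $Q$.

### 4.3 Queries of type III

*Proof of Theorem 1(3).* Let $\alpha$ be a bypassed inner atom of $K$. Let $K'$ be a component of $K$ without the variables of $\alpha$ that is adjacent to both $x$ and $y$. Put $m=\lfloor\sqrt{n/\nu}\rfloor$, and let $M_1,\dots,M_m$ be arbitrary Boolean $m\times m$ matrices.

The variables $x$ and $y$ have tags $r,s\in[m]$. Variables in $K\setminus K'$ have tags $i\in[m]$, and variables in $K'$ have tags $(i,r')\in[m]^2$. An assignment for an atom that meets $K$ is allowed iff:

- its variables in $K$ agree on $i$, and its variables in $K'$ agree on $r'$;
- if the atom contains $x$ and a variable of $K'$, then $r'=r$;
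- if the atom contains $y$ and a variable of $K'$, then $M_i(r',s)=1$.

The atom $\alpha$ contributes one row for each $i$. Insert all rows of the database except these $m$ rows, and call the resulting state $S$.

Starting from $S$, insert the $i$-th row of $\alpha$. Since $K$ is connected, an assignment that is now allowed on every atom uses the index $i$ throughout $K$. Since $K'$ is connected and adjacent to $x$, it uses $r'=r$ throughout $K'$. Since $K'$ is adjacent to $y$, such an assignment exists iff $M_i(r,s)=1$. By Lemma 3, the table $V$ now displays $M_i$.

By Lemma 2, all $m$ matrices can therefore be recovered from $m^2$ pair types in $S$ and $2m$ labels for each $i$. The matrices were arbitrary, so

$$m^3\le m^2d^c+2m^2\ell\le3m^2\ell.$$

Thus $d^c\,T\ge m/3$. ∎

The same argument shows why the upper bounds are stated for single-row changes. Suppose that the program has a further input table `Tag` and may execute

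`DELETE FROM R WHERE att IN (SELECT elem FROM Tag WHERE NOT idx = p)`,

where `att` holds a variable of a bridge $K$ in some atom over `R`. Take $K'=K$, withhold no rows, and let `Tag` pair each element for $K$ with an element naming its index $i$. One such DELETE selects $M_i$, and Lemma 2 applies to it. In this setting, the bound of Theorem 1(3) holds for every query with a bridge, including $Q_1$.

### 4.4 Pruned trees

For type II, one change alters the witness counts by a matrix of bounded rank, which short labels can describe. We therefore consider sequences of changes, arranged in a tree.

Fix $\Delta\ge2$ and consider the words over $[\Delta]$ of length at most $q$. Words of length $q$ are *leaves*, and shorter words are *inner words*. We write $w_{\le j}$ for the prefix of $w$ of length $j$.

A *pruning* $P$ assigns a set $P(u)\subseteq[\Delta]$ to every inner word $u$. It *keeps* the word $a_1\cdots a_j$ if $a_i\in P(a_1\cdots a_{i-1})$ for all $i\le j$. The kept words include the empty word and are closed under prefixes. For a leaf $w$, let $\mathrm{dep}(P,w)\in\{0,\dots,q\}$ be the length of its longest kept prefix.

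This depth has $q+1$ possible values. The next lemma shows that replacing it by a state with only $q$ values forces long labels.

**Lemma 4.** *Let $m=\Delta^q$, let $\Sigma$ be a set of at most $q$ states, and let $F$ be a fixed Boolean-valued function. Suppose that for every tuple of prunings $(P_1,\dots,P_m)$ there are states $\sigma(r,w)\in\Sigma$ and strings $\lambda_u(r),\mu_u(w)\in\{0,1\}^\ell$ such that, for all $r\in[m]$, all leaves $w$ and all $0\le j\le q$,*

$$
\mathrm{dep}(P_r,w)\le j\iff F\Bigl(\sigma(r,w),\ \bigl(\lambda_{w_{\le i}}(r),\,\mu_{w_{\le i}}(w)\bigr)_{0\le i\le j}\Bigr)=1.\tag{2}
$$

*Then $\Delta\le2q\ell+q\log\Delta$.*

*Proof.* Fix a tuple of prunings, states and strings for it, and an index $r$. We show that the strings alone reveal one of the sets $P_r(u)$.

For a leaf $w$, let $A_j(w)$ be the set of states that make the right side of (2) true when put in place of $\sigma(r,w)$. Call $j$ *new at* $w$ if

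$$A_j(w)\not\subseteq\bigcup_{i<j}A_i(w).$$

We use two facts.

- **(a)** The index $\mathrm{dep}(P_r,w)$ is new at $w$. Indeed, by (2) it is the first $j$ with $\sigma(r,w)\in A_j(w)$.
- **(b)** Not all of $0,\dots,q$ are new at $w$, since that would require $q+1$ distinct states.

For an inner word $u$ of length $j$, put

$$C(u)=\{a\in[\Delta]\mid j\text{ fails to be new at some leaf extending }ua\}.$$

If $P_r$ keeps $u$, then $C(u)\subseteq P_r(u)$. To see this, let $a\notin P_r(u)$. Every leaf extending $ua$ has depth $j$, so $j$ is new at all these leaves by (a).

We claim that $C(u)=P_r(u)$ for some inner word $u$. Suppose not. Start at the empty word, and repeatedly extend the current word $u$ by a letter of $P_r(u)\setminus C(u)$. Such a letter exists, because $u$ is kept and the inclusion is strict. We reach a kept leaf $w$. By the choice of letters, $0,\dots,q-1$ are all new at $w$. By (a), $q$ is new at $w$ as well. This contradicts (b) and proves the claim.

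The definition of $C(u)$ does not involve $\sigma$. The set is determined by $u$, by the at most $q$ strings $\lambda_v(r)$ with $v$ a prefix of $u$, and by the strings $\mu_{w_{\le i}}(w)$ for all leaves $w$ and all $i<q$. The last family has $mq\ell$ bits and is the same for every $r$.

Let $I\le\Delta^q$ be the number of inner words. Encode $(P_1,\dots,P_m)$ by this common family and, for each $r$, by:

- a word $u$ given by the claim;
- the strings $\lambda_v(r)$ for the prefixes $v$ of $u$;
- the values of $P_r$ at the other $I-1$ inner words.

The encoding is injective, so

$$2^{mI\Delta}\le2^{mq\ell}\bigl(I\cdot2^{q\ell}\cdot2^{(I-1)\Delta}\bigr)^m.$$

Hence $\Delta\le2q\ell+\log I\le2q\ell+q\log\Delta$. ∎

### 4.5 Queries of type II

*Proof of inequality (1).* Let $\alpha$ be an inner atom of a bridge $K$. Put $\Delta=\lfloor(n/(2\nu))^{1/q}\rfloor$. If $\Delta<2$, then $n^{1/q}<4\nu$ and (1) holds. So assume $\Delta\ge2$, and take any prunings $P_1,\dots,P_m$ with $m=\Delta^q$.

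The tags of $x$ are the numbers $r\in[m]$, and the tags of $y$ are the leaves $w$. The tags of the variables in $K$ are the nonempty words $u$ of length at most $q$. This uses at most $2\nu\Delta^q\le n$ elements. An assignment for an atom that meets $K$ is allowed iff:

- its variables in $K$ have the same tag $u$;
- if the atom contains $x$, then $P_r$ keeps $u$;
- if the atom contains $y$, then $u$ is a prefix of $w$.

Call the row that $\alpha$ contributes for the tag $u$ the *switch* $u$. The bridge $K$ is connected and adjacent to both $x$ and $y$. By Lemma 3, the pair $((x,r),(y,w))$ is therefore in the result iff some nonempty prefix of $w$ is kept by $P_r$ and its switch is present.

Let $S_\varepsilon$ be the state reached by inserting the whole database. For an inner word $u$ and a letter $a$, let $S_{ua}$ be the state reached from $S_u$ by deleting the switch $ua$. These states are well defined because the helper does not know future changes. In the state $S_{w_{\le j}}$, exactly the first $j$ switches along $w$ are missing. In that state,

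$$((x,r),(y,w))\notin V\iff\mathrm{dep}(P_r,w)\le j.$$

Let $\sigma(r,w)$ be the type of this pair in $S_\varepsilon$. Let $\lambda_u(r)$ and $\mu_u(w)$ be the labels that Lemma 2 gives to $(x,r)$ and $(y,w)$ in the step leading to $S_u$. For the empty word, take strings of zeros. Let $F$ apply $f$ successively for $i=1,\dots,j$, and return 1 iff the resulting type omits $V(x,y)$.

Then (2) holds, and $F$ does not depend on the prunings. Lemma 4 gives $\Delta\le2q\ell+\log n$. Since $n^{1/q}\le2\nu(\Delta+1)$, inequality (1) follows. This completes the proof of Theorem 1. ∎

### 4.6 Recursive queries

Let $\mathcal L$ be a set of words over the names of the two-column input tables. The *path query* of $\mathcal L$ returns the pairs joined by a directed walk whose sequence of table names lies in $\mathcal L$. Chain Datalog programs define path queries with $\mathcal L$ context-free. Transitive closure is the case $\mathcal L=E^+$.

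**Corollary 5.** *If all words of $\mathcal L$ have length at most two, a plain instrumentation maintains its path query with $d=2$. Otherwise every assisted instrumentation that maintains it satisfies (1), even on acyclic databases.*

*Proof.* In the first case, the path query is a finite union of type I queries whose graphs are forests, possibly together with $x=y$.

Otherwise, choose $R_1\cdots R_k\in\mathcal L$ with $k\ge3$. The conjunctive query with atoms $R_1(x,z_1),R_2(z_1,z_2),\dots,R_k(z_{k-1},y)$ is minimal and has an inner atom. Its tagged databases are layered, and every walk from $(x,r)$ to $(y,w)$ spells $R_1\cdots R_k$. So it agrees with the path query on all pairs used in Section 4.5. ∎

For transitive closure we can allow stronger commands. A *first-order command* has the form $G:=\{(x,y)\mid\psi(x,y)\}$, where $\psi$ may use any number of variables. It may refer to the edge table, the entries of the changed row, the unary tables, and the transitive closure as it was before the change. The commands of Section 3.2 remain available, and can still read all binary tables.

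**Theorem 6.** *Fix $d$. Every assisted instrumentation that maintains the transitive closure of a directed graph has $T=n^{\Omega(1)}$, even if it also has finitely many first-order commands.*

*Proof.* We use a standard consequence of Gaifman's locality theorem [7] and the Feferman–Vaught theorem for disjoint unions [6]. For every first-order formula $\psi(x,y)$ over a graph with unary predicates, there is a number $L$ and a Boolean combination of formulas with at most one free variable that agrees with $\psi$ on all pairs at undirected distance greater than $L$.

Suppose that the graph is strongly connected before a change. Its previous closure is then the full relation, and atoms referring to it can be replaced by *true*. Expand the bounded attributes, and represent the constants by unary predicates. Choose one $L$ that works for all the resulting formulas. The proof of Lemma 2 now applies to first-order commands too, for pairs at distance greater than $L$.

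Given prunings $P_1,\dots,P_m$, build a graph in three steps.

1. Take vertices $r\in[m]$, the leaves $w$, and two vertices $u^-,u^+$ for each nonempty word $u$. Add the switch $u^-\to u^+$. Add $r\to u^-$ if $P_r$ keeps $u$, and $u^+\to w$ if $u$ is a prefix of $w$.
2. Add vertices $s,t$ and a *return edge* $s\to t$. Add edges from every vertex of step 1 to $s$, and from $t$ to every vertex of step 1.
3. Join each $r$ to a new vertex $r^\circ$ by a path of length $L+1$ with edges in both directions. Pad the graph to $n$ vertices, joining each extra vertex to $s$ in both directions.

Since $q$ and $L$ are constants, we can take $\Delta=\Omega(n^{1/q})$.

While the return edge is present, the graph is strongly connected, whichever switches have been deleted. Without the return edge, $r^\circ$ reaches $w$ iff some nonempty prefix of $w$ is kept by $P_r$ and its switch is present. The vertices $r^\circ$ and $w$ are always at distance greater than $L$.

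Define the states $S_u$ as in Section 4.5, with the return edge present. Let $\sigma(r,w)$ be the type of $(r^\circ,w)$ in $S_\varepsilon$. Let $\lambda_u(r)$ consist of two labels of $r^\circ$: one for the step leading to $S_u$ (zeros if $u$ is empty), and one for deleting the return edge from $S_u$. Define $\mu_u(w)$ in the same way.

The function $F$ applies $f$ with the first labels for $i=1,\dots,j$, then with the second labels for $i=j$, and tests whether $V(x,y)$ is absent. This satisfies (2) with strings of length $2\ell$. Lemma 4 gives $\Delta\le4q\ell+\log n$, so $T=\Omega(n^{1/q})$. ∎

## 5 Discussion

**Related work.** Auxiliary relations with simple updates are used to keep verification conditions decidable for linked lists [11] and distributed protocols [14]. Plain instrumentations are a restricted form of the dynamic programs of Patnaik and Immerman [15] and of Dong and Su [5]. With unrestricted first-order updates, conjunctive queries need no auxiliary data, and transitive closure can be maintained [3].

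The closest lower bounds are due to Dong and Su [5] and to Zeume and Schwentick [16]. The first excludes first-order maintenance of transitive closure with unary auxiliary relations, and was extended to local languages in [4]. The idea of making the old closure useless by strong connectivity and then applying locality comes from that line of work. The second excludes quantifier-free maintenance with binary auxiliary relations. The model of Theorem 6 contains both kinds of programs, and also permits nested quantification over binary auxiliary tables and $n^{o(1)}$ rounds per change. We know of no earlier bound for transitive closure that allows such quantification. However, the bound of [16] also holds for reachability between two fixed vertices, which ours does not cover.

Counting witnesses is a classical method of view maintenance [9]. Path counts modulo primes were used by King and Sagert [13] and by Hesse [10], and Section 3.4 adapts these ideas. Lemma 3 is the usual argument for cores; see [8].

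Berkholz, Keppeler and Schweikardt [1] classify conjunctive queries under updates on a random access machine, with lower bounds that rest on algorithmic conjectures. Their boundary is different: $Q_1$ is already hard in their model.

**Conclusion and future work.** Over a fixed bounded domain, no instrumentation of SmpSL maintains a join beyond type I or a path query with a word of length three or more. Unary aggregates, unary recursion and loops with $n^{o(1)}$ iterations do not change this. With free unary queries, a logarithmic bounded domain adds exactly the conjunctive queries of type II.

Three questions remain open. For type II and constant $T$, we have only placed the necessary domain size between $(\log\log n)^{\Omega(1)}$ and $O(\log n)$. For cyclic queries of types I and II, we have not determined when the helper can be dispensed with. Finally, our lower bounds require the result to be stored as a table, as is needed to use it under quantifiers in a specification. They do not settle whether two-variable updates can maintain reachability between two fixed vertices.
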